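\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\arabic{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{Tight Bounds on the Number of Stationary Strategies in Equilibria of Multi-Stage Dynamic Information Flow Tracking Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moothedath et al.\ model the detection of an Advanced Persistent Threat by dynamic information flow tracking as a multi-stage game on a graph with $N$ nodes. Their players use stationary strategies and learn an approximate \emph{local} correlated equilibrium in logarithmically many rounds. We determine what it takes to remove the word ``local''. The \emph{rank} of an equilibrium is the number of pairs of stationary strategies that it mixes, so the average of $k$ rounds of stationary play has rank at most $k$. Normalize each player's rewards and penalties to total one, and let the defender's configuration stay fixed during an attack. We prove that the rank needed in the worst case for a (coarse) $\epsilon$-correlated equilibrium is $1$ for $\epsilon\ge1/2$, is $\Theta(N/\epsilon^2)$ for $N^{-C}\le\epsilon\le1/2-\delta$ with $C,\delta>0$ fixed, and is $2^{\Theta(N)}$ for $\epsilon=0$. For $\epsilon$ below a small absolute constant, the lower bounds hold for two-stage attacks on acyclic graphs and also bound the number of memory states of the adversary. Single-stage attacks need rank at most two and no memory. With cycles and linearly many stages, every mixture of $o(N)$ stationary defenses can be as bad as no defense, although an optimal defense has arbitrarily small loss. No complexity assumption is used.
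\end{abstract}

\section{Introduction}
An Advanced Persistent Threat (APT) reaches its final target through a sequence of intermediate ones. Dynamic Information Flow Tracking (DIFT) tries to expose it by tagging suspicious flows and inspecting them at traps. Tags and traps slow the system down, so the defender must weigh detection against cost. Moothedath et al.\ \cite{source} formulated this trade-off as a game on the information flow graph of the system.

Both players in \cite{source} use \emph{stationary} strategies. The next move of the adversary depends only on its current node and stage. The defender switches on each tag, trap and security rule independently. For single-stage attacks, \cite{source} describes equilibria by minimum cuts. For multi-stage attacks, it gives every local decision to a separate learning agent. After $O(\epsilon^{-2}\log(NM))$ rounds, where $N$ is the number of nodes and $M$ the number of stages, no single agent can gain more than $\epsilon$. This is a local correlated equilibrium. It does not protect against an adversary that changes its whole route, or against a defender that changes its whole configuration.

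Our objective is to find out whether a better analysis, or a better learning rule, could give this stronger guarantee in a comparable number of rounds. Any algorithm that averages $k$ rounds of stationary play outputs a mixture of $k$ stationary pairs, which we call a distribution of rank at most $k$. We therefore ask for the least rank at which an approximate equilibrium exists.

\noindent We make the following contributions, with payoffs normalized as in Section~\ref{sec:model}.
\begin{itemize}
\item We construct two-stage games on acyclic graphs in which the adversary needs $\Omega(N/\epsilon^2)$ memory states in every $\epsilon$-correlated equilibrium. This holds for $N^{-C}\le\epsilon\le10^{-10}$, with an implied constant that depends on $C$. Exact equilibria can require $2^{\Omega(N)}$ states. The same bounds follow for the rank, and hence for the number of rounds.
\item We construct games with cycles and $\Theta(N)$ stages in which the optimal loss of the defender is an arbitrarily small constant, while a mixture of $o(N)$ stationary defenses guarantees nothing better than switching DIFT off. Hence rank $\Omega(N)$ is needed for every fixed $\epsilon<1/2$.
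\item We show by standard arguments that these bounds are tight when the configuration stays fixed during an attack. Every game has a stationary $1/2$-equilibrium, an $\epsilon$-correlated equilibrium of rank $O(N/\epsilon^2)$, and an exact one of rank $O(2^N)$. Every single-stage game has an exact Nash equilibrium of rank at most two.
\end{itemize}
In particular, a stationary Nash equilibrium need not exist, even approximately. The existence argument in \cite[Sec.~4]{source} uses Kuhn's theorem \cite{kuhn}, which requires perfect recall and does not produce stationary strategies. We have not optimized constants.

\subsection*{Related Work}
In a two-player game with $K$ actions, sampling gives approximate equilibria with support $O(\epsilon^{-2}\log K)$ \cite{althofer,ly,lmm,bbp}. Lower bounds on support size appear in \cite{althofer,ky}, and the threshold $1/2$ for Nash equilibria of small support is due to \cite{dmp,fns}. Our general upper bounds use these methods. Lower bounds on support do not bound the rank, because one stationary strategy can randomize over exponentially many routes. Foster, Golowich and Kakade \cite{fgk} derived limits on learning from the computational hardness of finding short mixtures of product policies in Markov games. We use the same link between rounds and mixtures, but in our games the short mixtures do not exist.

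The closest work on security games is by \v{C}ern\'y et al.\ \cite{cerny}. In their games both players choose paths, and equilibria need not be Markovian when payoffs are not linear in the edge flows. The loss from independent randomization in teams is studied in \cite{basilico}. Lin et al.\ \cite{lin} prove NP-hardness of best responses in a related intrusion detection game. Later DIFT papers \cite{follow1,follow2} keep stationary strategies but use different, stochastic-game models, about which we make no claim. We know of no earlier bounds on rank or memory for the game of \cite{source}.

Two analytic ingredients of our construction are classical. They are the mixed-norm inequality of Littlewood \cite{littlewood} and Bohnenblust and Hille \cite{bh}, and the chain of Fourier matrices that \cite{bh} uses as an extremal example. We prove the versions that we need.

\subsection*{Organization of the Paper}
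Sections~\ref{sec:pre} and~\ref{sec:model} describe the system and the game. Section~\ref{sec:concept} defines rank and states the main theorem. Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:two} and~\ref{sec:many} prove the lower bounds for the adversary and the defender. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Dynamic Information Flow Tracking}
The system has a set $V$ of $N$ nodes. Each node has a switch for its tag, a switch for its trap, and a switch for each of its security rules. Every switch that is on has a cost. A node is \emph{armed} if all its switches are on, and $c(v)>0$ denotes their total cost. A configuration whose armed set is $X$ costs at least $c(X)=\sum_{v\in X}c(v)$. We identify $X$ with the configuration that arms $X$ and leaves all other switches off.

The configuration stays fixed during an attack, as in the learning algorithm of \cite[Sec.~7]{source}. The payoff recursion in \cite[Sec.~3]{source} instead redraws the switches of a node at each visit. The two conventions agree on acyclic graphs, and all our lower bounds hold under both.

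\subsection{Information Flow Graph}
The information flow graph is a directed graph on $V$, together with a pseudo-node $s_0$ that cannot be armed. The out-neighbors of $s_0$ are the \emph{entry nodes}. There are destination sets $D_1,\dots,D_M\subseteq V$. An \emph{attack} is a walk $W$ from $s_0$, which the adversary may abandon at any time. It completes stage $j$ on reaching $D_j$ once stage $j-1$ is complete. It is \emph{complete}, and ends, when it completes stage $M$. We write $W_j$ for the part of $W$ up to and including the node that completes stage $j$. The attack is detected at the first armed node that it visits.

\section{Problem Formulation: Game Model}\label{sec:model}
\subsection{Strategies of the Players}
A \emph{stationary defense} sets all switches independently, each with its own probability. The adversary does not observe the configuration, so its strategy is a distribution over attacks.

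\begin{defn}
A strategy of the adversary is \emph{$k$-state} if it can be generated with a memory that takes $k$ values. At each step, the next move and the next memory value are drawn jointly from a distribution that depends only on the current node, stage and memory value. A $1$-state strategy is \emph{stationary}.
\end{defn}
A mixture of $k$ stationary strategies is $k$-state, since the memory can record which one was drawn.

\subsection{Payoffs to the Players}
Detection pays $\alpha^D\ge0$ to the defender and $\alpha^A\le0$ to the adversary. Completing stage $j$ undetected pays them $\beta_j^D\le0$ and $\beta_j^A\ge0$, respectively. Thus
\begin{align*}
U_D(X,W)&=-c(X)+\alpha^D\one[X\cap W\ne\emptyset]+\textstyle\sum_j\beta_j^D\one[X\cap W_j=\emptyset],\\
U_A(X,W)&=\alpha^A\one[X\cap W\ne\emptyset]+\textstyle\sum_j\beta_j^A\one[X\cap W_j=\emptyset],
\end{align*}
where the sums run over the stages that $W$ completes. We normalize
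\[
\alpha^D+\sum_{j=1}^M|\beta^D_j|=|\alpha^A|+\sum_{j=1}^M\beta_j^A=1.
\]

Our lower bounds use \emph{plain} games. In a plain game, $\beta^A_M=-\beta^D_M=1$ and all other rewards and penalties are zero. The tag and the trap at $v$ cost $c(v)/2$ each, and rules are free. The defender's \emph{loss} $-U_D$ is then
\[
L(X,W)=c(X)+\one[W\text{ is complete and }X\cap W=\emptyset],
\]
and $U_A$ is the second term. We extend $L$ to mixed strategies by taking expectations, and write
\[
\mathrm{val}=\min_\sigma\max_WL(\sigma,W)=\max_\tau\min_XL(X,\tau).
\]
Switching DIFT off guarantees a loss of at most $1$.

\section{Game Model: Solution Concept}\label{sec:concept}
\begin{defn}
A distribution $P$ over pairs of a configuration and an attack is an \emph{$\epsilon$-correlated equilibrium} if neither player gains more than $\epsilon$ by playing a fixed strategy against the other player's marginal. It has \emph{rank} at most $k$ if it is a mixture of $k$ distributions, each generated by a stationary defense and an independent stationary adversary.
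\end{defn}
This is the approximate form of the equilibrium notion in \cite[Sec.~4]{source}, which is often called coarse correlated equilibrium. Lower bounds for it also apply to Aumann's correlated equilibria and to Nash equilibria.

Let $R(N,\epsilon)$ be the least $k$ such that every game on $N$ nodes has an $\epsilon$-correlated equilibrium of rank at most $k$.

\begin{theorem}\label{thm:main}
With normalized payoffs and configurations that stay fixed during an attack, the following hold.
\begin{enumerate}
\item[(i)] $R(N,\epsilon)=1$ for $\epsilon\ge1/2$.
\item[(ii)] For fixed $C,\delta>0$ and all large $N$, we have $R(N,\epsilon)=\Theta(N/\epsilon^2)$ uniformly for $N^{-C}\le\epsilon\le1/2-\delta$.
\item[(iii)] $R(N,0)=2^{\Theta(N)}$.
\end{enumerate}
\end{theorem}
The proof is completed in Section~\ref{sec:many}. The next lemma lets us treat the two players separately.

\begin{lemma}\label{lem:marg}
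If $\sigma$ and $\tau$ are the marginals of an $\epsilon$-correlated equilibrium of a plain game, then
\[
\min_XL(X,\tau)\ge\mathrm{val}-2\epsilon\qquad\text{and}\qquad\max_WL(\sigma,W)\le\mathrm{val}+2\epsilon.
\]
\end{lemma}
\begin{proof}
Let $\ell$ be the expected loss in the equilibrium. The defender's condition gives $\min_XL(X,\tau)\ge\ell-\epsilon$. A deviation of the adversary leaves the expected cost unchanged, so its condition gives $\max_WL(\sigma,W)\le\ell+\epsilon$. Finally, $\min_XL(X,\tau)\le\mathrm{val}\le\max_WL(\sigma,W)$.
\end{proof}

\begin{rem}
In \cite{source} all rewards and penalties are nonzero. For any $\zeta>0$, a plain game can be perturbed to have this property while each payoff changes by at most $\zeta$. An $\epsilon$-correlated equilibrium of the perturbed game is an $(\epsilon+2\zeta)$-correlated equilibrium of the plain one. Our lower bounds on rank and memory therefore persist, up to constants. This includes the bound for $\epsilon=0$, which we prove for all $\epsilon\le2^{-N}$.
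\end{rem}

\section{Results: Equilibria of Small Rank}\label{sec:upper}
We begin with the upper bounds in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:upper}
Every game has a $1/2$-correlated equilibrium of rank one, an $\epsilon$-correlated equilibrium of rank at most $\lceil18(N+3)/\epsilon^2\rceil$ for each $\epsilon>0$, and an exact correlated equilibrium of rank at most $2^{N+1}+3$.
\end{prop}
\begin{proof}
The adversary loses nothing by deleting a loop or a tail in which no stage is completed. So it suffices to consider attacks that never repeat a node within a stage. There are finitely many, and each is generated by a stationary strategy. The normalization gives
\begin{equation}\label{eq:gain}
U_D(X,W)-U_D(\emptyset,W)\le1-c(X).
\end{equation}

For rank one, let the defender arm nothing. Let the adversary stop at $s_0$ with probability $1/2$ and otherwise follow a best response. The adversary can gain at most $1/2$, and by \eqref{eq:gain} the same is true of the defender.

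For the other claims, take a mixed Nash equilibrium $(\sigma,\tau)$ of the finite game \cite{nash}. By \eqref{eq:gain}, $c(X)\le1$ on the support of $\sigma$. Consider the following $2^{N+1}+2$ functions of $(X,W)\sim\sigma\times\tau$, all with values in $[-2,1]$:
\[
U_D(X,W),\qquad U_A(X,W),\qquad U_D(Y,W)+c(Y),\qquad\one[X\cap Y=\emptyset]\qquad(Y\subseteq V).
\]
The payoff of a fixed attack $W'$ equals
\[
\alpha^A+|\alpha^A|\one[X\cap W'=\emptyset]+\textstyle\sum_j\beta^A_j\one[X\cap W'_j=\emptyset],
\]
and the coefficients of the indicators sum to at most one. Hence any distribution that matches all the above expectations within $\epsilon/2$ is an $\epsilon$-correlated equilibrium. By Hoeffding's inequality, the empirical distribution of $k$ independent samples fails to do so with probability at most $2^{N+3}e^{-k\epsilon^2/18}$. This is less than one for the stated $k$. By Carath\'eodory's theorem, some distribution on $2^{N+1}+3$ pairs matches all the expectations exactly.
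\end{proof}

Single-stage games behave much better. The next statement is a form of the minimum-cut solution of \cite{ww} and \cite[Sec.~6]{source}.

\begin{prop}\label{prop:one}
If $M=1$, there is a Nash equilibrium in which the adversary is stationary and the defender mixes at most two configurations.
\end{prop}
\begin{proof}
We may assume that $D_1$ is reachable. Let $X^*$ be a cheapest node set that meets all complete attacks. By the max-flow min-cut theorem, there is an acyclic flow of value $\min\{1,c(X^*)\}$ from $s_0$ to $D_1$ with node capacities $c$. Let the adversary attack with this probability and choose each arc in proportion to its flow. It visits $v$ with probability at most $c(v)$. The gain from arming $X$ is the detection probability minus $c(X)$, which is at most zero.

If $c(X^*)\ge1$, arming nothing completes an equilibrium. Otherwise both $\emptyset$ and $X^*$ are best responses, and the defender arms $X^*$ with probability $\beta_1^A$. Every complete attack then earns $\beta_1^A\alpha^A+(1-\beta_1^A)\beta_1^A=0$. Stopping at $s_0$ also earns zero, and no attack earns more.
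\end{proof}

\section{Results: Memory of the Adversary in Two-Stage Attacks}\label{sec:two}
We now show that a second stage changes the picture completely.

\begin{theorem}\label{thm:two}
Let $t\ge3$ be an integer and let $n$ be a power of $3$. There is a plain two-stage game on an acyclic graph with $60nt+4$ nodes in which every $k$-state strategy $\tau$ satisfies
\[
\mathrm{val}-\min_XL(X,\tau)\ \ge\ 10^{-3t}\min\Big\{1,\sqrt{n/k}\Big\}-n^{-(t-1)/2}.
\]
\end{theorem}

The game has two parts. The first makes the defender behave as if it chose a hidden value for each of $nt$ variables. In the second, the adversary guesses values for $t$ variables, passes through a single node $h$, and guesses again. It is caught if a guess equals the hidden value, so it does best by repeating its first guesses. With $k$ memory values at $h$, it can reliably repeat only $k$ lists of guesses. The admissible lists are designed so that the uniform distribution on them is almost unexploitable, while distributions on few lists can be exploited.

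\subsection{Construction of the Game}
Let $I$ be the vector space $\F^{\log_3n}$ with its standard inner product, and put
\[
\omega=e^{2\pi\sqrt{-1}/3},\qquad\varphi=(2/3)^t,\qquad\eta=n^{-(t-1)/2},\qquad w=\frac1{114t+1},\qquad v^*=\tfrac56(1-w)+w\varphi.
\]
Since $t\ge3$, we have $\varphi<1/3$. A \emph{variable} is a pair $(l,i)$ with \emph{layer} $l\in\{1,\dots,t\}$ and \emph{index} $i\in I$. An \emph{assignment} $x$ gives each variable a value $x_{l,i}\in\F$.

\emph{Main routes.} There are four special nodes $z,h,d,d'$, and $z$ is an entry node. Each variable $(l,i)$ has $18$ \emph{checkpoints} $(r,l,i,a,p)$, where $r\in\{1,2\}$ and $a,p\in\F$. We call $a$ the \emph{guess} of the checkpoint, and $p$ is a running sum. For all values of the parameters, include the arcs
\begin{gather*}
(r,l,i,a,p)\to(r,l+1,i',a',\,p+a'-\langle i,i'\rangle)\qquad(l<t),\\
z\to(1,1,i,a,a),\qquad(1,t,i,a,0)\to h,\qquad h\to(2,1,i,a,a),\qquad(2,t,i,a,0)\to d.
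\end{gather*}
A \emph{list} is a pair $(\bi,\ba)\in I^t\times\F^t$ that satisfies
\begin{equation}\label{eq:list}
a_1+\dots+a_t=\chi(\bi),\qquad\text{where }\chi(\bi)=\sum_{l=1}^{t-1}\langle i_l,i_{l+1}\rangle.
\end{equation}
Paths from $z$ to $h$ correspond bijectively to lists, and so do paths from $h$ to $d$. A \emph{main route} is a path from $s_0$ through $z$ and $h$ to $d$. It is described by two lists, and it is \emph{matched} if they are equal.

\emph{Side routes.} Each variable also has three \emph{guards} $g_0,g_1,g_2$, with subscripts in $\F$. It has $19$ \emph{triangles}: the set $\{g_0,g_1,g_2\}$, and the set $\{u,g_{a+1},g_{a+2}\}$ for each of its checkpoints $u$, where $a$ is the guess of $u$. These triangles have $39$ distinct sides. Orient each side from a checkpoint to a guard, or according to the order $g_0<g_1<g_2$. For each side $e=(u,v)$, add a new node $d_e$ and the arcs of the \emph{side route}
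\[
s_0\to u\to d_e\to v\to d'.
\]

\emph{Destinations and costs.} The set $D_1$ consists of $z$ and all nodes $d_e$, and $D_2=\{d,d'\}$. A checkpoint or guard costs $3w/n$ for each triangle that contains it. The node $d'$ costs $v^*-w>0$. All other nodes cost $1$.

There are $(18+3+39)nt+4$ nodes. The graph is acyclic, because no arc returns from a guard or a node $d_e$ to a checkpoint, and the guards are visited in order.

There are two kinds of complete attack. If a complete attack visits some $d_e$, then it contains both ends of $e$ and finishes at $d'$. We call it a \emph{side attack}. Otherwise it must visit $z$, so it starts with $z$ and never reaches a guard. It is then a main route.

For an assignment $x$, let $X(x)$ contain, for each variable $(l,i)$, its guard with subscript $x_{l,i}$ and its checkpoints with guess $x_{l,i}$. This set contains exactly one node of each triangle, so
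\begin{equation}\label{eq:cost}
c(X(x))=19nt\cdot3w/n=(1-w)/2.
\end{equation}
The matched route with list $(\bi,\ba)$ avoids $X(x)$ exactly when the following indicator is one:
\begin{equation}\label{eq:avoid}
f_{\bi,\ba}(x)=\prod_{l=1}^t\one[x_{l,i_l}\ne a_l]=\prod_{l=1}^t\Big(\frac23-\frac13\omega^{a_l-x_{l,i_l}}-\frac13\omega^{2(a_l-x_{l,i_l})}\Big).
\end{equation}

\subsection{Adversary with Unrestricted Memory}
We prove three lemmas before Theorem~\ref{thm:two}. The first bounds the value of the game.

\begin{lemma}\label{lem:value}
$\mathrm{val}\ge v^*-\eta$.
\end{lemma}
\begin{proof}
We first show that, for a uniformly random list and every assignment $x$,
\begin{equation}\label{eq:flat}
\E_{\bi,\ba}f_{\bi,\ba}(x)\ge\varphi-\eta.
\end{equation}
Given $\bi$, the vector $\ba$ is uniform on the hyperplane \eqref{eq:list}. So $\omega^{\sum_lb_la_l}$ has mean zero unless $b_1=\dots=b_t$. Expanding \eqref{eq:avoid} gives
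\[
\E_{\ba}f_{\bi,\ba}(x)=\varphi+2(-1/3)^t\,\mathrm{Re}\,\omega^{\chi(\bi)-\sum_lx_{l,i_l}}.
\]
Let $H=(\omega^{\langle i,i'\rangle})_{i,i'\in I}$, which has operator norm $\sqrt n$. Let $T_l$ be the diagonal matrix with entries $\omega^{-x_{l,i}}$. With $\one$ the all-ones vector,
\[
\big|\E_{\bi}\,\omega^{\chi(\bi)-\sum_lx_{l,i_l}}\big|=n^{-t}\big|\one^\top T_1HT_2H\cdots HT_t\one\big|\le n^{-t}\cdot n\cdot n^{(t-1)/2}=\eta.
\]
This proves \eqref{eq:flat}.

Define $\tau^*$ as follows. With probability $w$, take a uniformly random matched route. Otherwise, choose a uniformly random triangle and follow the side route of a uniformly random side of it. Each pair of a triangle and one of its sides has probability $(1-w)/(57nt)=2w/n$. For each variable, the probability of taking a main route that visits one of its checkpoints is $w/n$. We claim that $L(X,\tau^*)\ge v^*-\eta$ for all $X$.

If $X$ contains $z$, $h$, $d$ or some $d_e$, the loss is at least $1\ge v^*$. Suppose that it does not. If $d'\in X$, then each armed checkpoint costs more than the probability of the main routes that it stops. The loss is then at least $c(d')+w=v^*$.

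It remains to treat sets $X$ of checkpoints and guards. Charge each triangle $3w/n$ for each of its armed nodes and $2w/n$ for each of its sides that avoids $X$. These charges sum to the cost of $X$ plus the loss on side routes. A triangle with $0,1,2,3$ armed nodes is charged $6,5,6,9$ times $w/n$, respectively. Call a variable \emph{bad} if one of its triangles does not have exactly one armed node, and let $b$ be the number of bad variables. The charges sum to at least
\[
95tw+bw/n=\tfrac56(1-w)+bw/n.
\]
A variable that is not bad has one armed guard $g_a$, and its armed checkpoints are exactly those with guess $a$. So $X$ agrees with some $X(x)$ outside the bad variables. By \eqref{eq:flat}, the loss on main routes is at least $w(\varphi-\eta)-bw/n$. The total is at least $v^*-w\eta$.
\end{proof}

\subsection{Adversary with Bounded Memory}
The next lemma is a one-sided form of the mixed-norm inequality of \cite{littlewood,bh}. It finds an assignment that exploits a sparse distribution of lists.

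\begin{lemma}\label{lem:mixed}
Let $G(x)$ be a sum of real functions, each depending on at most one variable of each layer. For uniform $x$ and $\bi\in I^t$, put $\hat G(\bi)=\E[G(x)\omega^{\sum_lx_{l,i_l}}]$. Then
\[
\min_xG(x)\le\E G-2^{-(t-1)/2}\sum_{j\in I}\Big(\sum_{\bi:\,i_1=j}|\hat G(\bi)|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $y$ collect the values in layers $2,\dots,t$. By the hypothesis,
\[
G(x)=\E[G\mid y]+\sum_{j\in I}2\,\mathrm{Re}\big(A_j(y)\omega^{-x_{1,j}}\big),\qquad A_j(y)=\E[G\omega^{x_{1,j}}\mid y].
\]
For any complex $A$, one of $A,\omega A,\omega^2A$ has real part at most $-|A|/2$. Choosing each $x_{1,j}$ accordingly and averaging over $y$ gives $\min G\le\E G-\sum_j\E|A_j|$.

Fix $j$. For a uniform $s=(s_2,\dots,s_t)\in\F^{t-1}$, let $y+s$ be obtained by adding $s_l$ to every value in layer $l$. Each character in the Fourier expansion of $A_j$ involves at most one variable per layer. Therefore
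\[
B(y):=\E_s\big[A_j(y+s)\,\omega^{s_2+\dots+s_t}\big]=\sum_{\bi:\,i_1=j}\hat G(\bi)\prod_{l=2}^t\omega^{-x_{l,i_l}}.
\]
We have $\E|B|\le\E|A_j|$ and $\E|B|^2=S$, where $S=\sum_{\bi:\,i_1=j}|\hat G(\bi)|^2$.

Expand $|B|^4=B^2\bar B^2$ as a sum over four tuples $\bi^1,\dots,\bi^4$. In each term, every variable has an exponent between $-2$ and $2$. So the term has nonzero mean only if, in each layer $l\ge2$, the pair $(i^3_l,i^4_l)$ equals $(i^1_l,i^2_l)$ or $(i^2_l,i^1_l)$. There are $2^{t-1}$ such patterns. Each defines a bijection $(\bi^1,\bi^2)\mapsto(\bi^3,\bi^4)$, so by Cauchy--Schwarz the absolute values of its terms sum to at most $S^2$. Thus $\E|B|^4\le2^{t-1}S^2$. H\"older's inequality now gives
\[
\E|B|\ge\frac{(\E|B|^2)^{3/2}}{(\E|B|^4)^{1/2}}\ge2^{-(t-1)/2}\sqrt S.\qedhere
\]
\end{proof}

We now apply this to an adversary with few memory states.

\begin{lemma}\label{lem:exploit}
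Every $k$-state strategy $\tau$ satisfies $\min_XL(X,\tau)\le v^*-10^{-3t}\min\{1,\sqrt{n/k}\}$.
\end{lemma}
\begin{proof}
Let $\Delta=\max\{0,v^*-\min_XL(X,\tau)\}$, and let $m$ be the probability that $\tau$ takes a main route. We bound $\Delta$ from below in five steps.

\emph{Step 1: main routes are used.} The set $\{d'\}$ stops every side attack and no main route. Its loss is $v^*-w+m$, so $m\ge w-\Delta$. Put
\[
L_0=\frac{1-w}2+\frac{1-m}3+m\varphi=v^*+(w-m)\Big(\frac13-\varphi\Big).
\]
Since $0<1/3-\varphi<1$, we have $L_0\le v^*+\Delta$. Hence
\begin{equation}\label{eq:base}
L(X,\tau)\ge L_0-2\Delta\qquad\text{for all }X.
\end{equation}

\emph{Step 2: most main routes are matched.} Let $x$ be uniform. A side attack contains a side of a triangle, so it avoids $X(x)$ with probability at most $1/3$. The probability that a main route avoids $X(x)$ is a product over the layers. A layer contributes $2/3$ if the two lists agree there, $4/9$ if their indices differ, and $1/3$ if only their guesses differ. The product is $\varphi$ for a matched route and at most $2\varphi/3$ otherwise. Let $m_{\ne}$ be the probability that $\tau$ takes an unmatched main route. By \eqref{eq:cost}, $\E L(X(x),\tau)\le L_0-m_{\ne}\varphi/3$. So \eqref{eq:base} gives $m_{\ne}\le6\Delta/\varphi$.

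\emph{Step 3: the first index is spread out.} For $J\subseteq I$, let $m_J$ be the probability of a main route whose first list has $i_1\in J$. Add to $X(x)$ the checkpoints $(1,1,j,a,a)$ with $j\in J$ and $a\in\F$. This stops all those routes and costs at most $9w|J|/n$. Averaging over $x$ as in Step~2 gives a loss of at most $L_0-\varphi m_J+9w|J|/n$. By \eqref{eq:base},
\begin{equation}\label{eq:spread}
m_J\le\frac{2\Delta}\varphi+\frac{9w|J|}{\varphi n}.
\end{equation}

\emph{Step 4: $k$ routes carry most of the probability.} A walk that reaches $h$ in stage $2$ has come through $z$. Condition on such an arrival with memory value $q$. The past and the future of the walk are then independent. Let $P_q(\pi)$ be the conditional probability that the first list is $\pi$. Let $Q_q(\pi)$ be the conditional probability that the walk continues to $d$ along the list $\pi$. Choose $\pi_q$ to maximize $P_q$. Then
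\[
\sum_{\pi\ne\pi_q}P_q(\pi)Q_q(\pi)\le P_q(\pi_q)\sum_{\pi\ne\pi_q}Q_q(\pi),
\]
and the right side is at most the conditional probability of an unmatched main route. Let $\mathcal K$ be the set of matched routes with lists $\pi_q$. Averaging over $q$ yields
\begin{equation}\label{eq:few}
|\mathcal K|\le k,\qquad\Pr[\tau\text{ takes a main route outside }\mathcal K]\le2m_{\ne}\le12\Delta/\varphi.
\end{equation}

\emph{Step 5: these routes can be exploited.} For each side attack $W$, fix a side $e(W)$ that it contains. Let $\tau(\bi,\ba)$ be the probability of the matched route with list $(\bi,\ba)$, and define
\[
G(x)=\sum_{\text{side attacks }W}\tau(W)\,\one[e(W)\cap X(x)=\emptyset]+\sum_{(\bi,\ba)\in\mathcal K}\tau(\bi,\ba)f_{\bi,\ba}(x).
\]
By \eqref{eq:cost} and \eqref{eq:few},
\begin{equation}\label{eq:G}
L(X(x),\tau)\le\frac{1-w}2+G(x)+\frac{12\Delta}\varphi,\qquad\frac{1-w}2+\E G\le L_0.
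\end{equation}
Each term of the first sum in $G$ depends on one variable, so it contributes nothing to any $\hat G(\bi)$. The function $f_{\bi,\ba}$ contributes only at its own tuple $\bi$, where its coefficient is
\[
\prod_{l=1}^t\big(-\omega^{a_l}/3\big)=(-1/3)^t\,\omega^{\chi(\bi)}.
\]
Because of \eqref{eq:list}, this coefficient does not depend on $\ba$, and different lists cannot cancel. Hence $|\hat G(\bi)|=3^{-t}\mu(\bi)$, where $\mu(\bi)$ is the probability of the routes in $\mathcal K$ with index tuple $\bi$. Put
\[
Z=\sum_{j\in I}\Big(\sum_{\bi:\,i_1=j}\mu(\bi)^2\Big)^{1/2}.
\]
As $3\sqrt2<5$, Lemma~\ref{lem:mixed} gives an assignment with $G(x)\le\E G-5^{-t}Z$. Comparing \eqref{eq:base} with \eqref{eq:G}, we obtain
\begin{equation}\label{eq:Z}
5^{-t}Z\le14\Delta/\varphi.
\end{equation}

It remains to bound $Z$ from below. Suppose that $\Delta\le w\varphi/60$. Let $K=36k/(\varphi n)$, and let $J$ be the set of indices that occur as $i_1$ in more than $K$ routes of $\mathcal K$. Then $|J|\le\varphi n/36$. By Step~1, \eqref{eq:spread} and \eqref{eq:few},
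\[
\sum_{\bi:\,i_1\notin J}\mu(\bi)\ge(w-\Delta)-\frac{12\Delta}\varphi-\Big(\frac{2\Delta}\varphi+\frac w4\Big)\ge\frac{3w}4-\frac{15\Delta}\varphi\ge\frac w2.
\]
For $j\notin J$, at most $K$ tuples with $i_1=j$ have $\mu(\bi)>0$. Cauchy--Schwarz therefore gives $Z\ge w/(2\sqrt K)=(w/12)\sqrt{\varphi n/k}$. Together with \eqref{eq:Z}, this shows that in all cases
\[
\Delta\ge\min\Big\{\frac{w\varphi}{60},\ \frac{w\varphi^{3/2}}{168\cdot5^t}\sqrt{\frac nk}\Big\}.
\]
We have $w\ge1/(115t)$, $\varphi^{3/2}5^{-t}\ge10^{-t}$, and $168\cdot115t\le10^{2t}$ for $t\ge3$. So both coefficients are at least $10^{-3t}$. In particular $\Delta>0$, so $\Delta=v^*-\min_XL(X,\tau)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Subtract the bound of Lemma~\ref{lem:exploit} from that of Lemma~\ref{lem:value}.
\end{proof}

\subsection{Consequences for Equilibria}
\begin{cor}\label{cor:two}
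Fix $C>0$ and let $N$ be sufficiently large. For each $\epsilon$ in the ranges below, there is a plain two-stage game on an acyclic graph with $N$ nodes with the following property. If the adversary's marginal in an $\epsilon$-correlated equilibrium is $k$-state, then
\begin{enumerate}
\item[(a)] $k=\Omega(N/\epsilon^2)$ if $N^{-C}\le\epsilon\le10^{-10}$, with an implied constant that depends only on $C$;
\item[(b)] $k=2^{\Omega(N)}$ if $0\le\epsilon\le2^{-N}$.
\end{enumerate}
The same bounds hold for the rank of the equilibrium.
\end{cor}
\begin{proof}
Use the game of Theorem~\ref{thm:two}, padded with isolated nodes. By Lemma~\ref{lem:marg},
\begin{equation}\label{eq:cor}
2\epsilon+\eta<10^{-3t}\qquad\Longrightarrow\qquad k\ge\frac{10^{-6t}\,n}{(2\epsilon+\eta)^2}.
\end{equation}

For (a), take $t=3$ if $\epsilon\ge N^{-1/2}$, and $t=\lceil2C\rceil+3$ otherwise. Let $n$ be the largest power of $3$ with $60nt+4\le N$, so that $n\ge N/(200t)$. In both cases, $\eta\le\epsilon$ and $3\epsilon<10^{-3t}$ for large $N$. Now \eqref{eq:cor} gives $k\ge10^{-6t}n/(9\epsilon^2)$.

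For (b), take $n=3^{14}$ and $t=\lfloor(N-4)/(60n)\rfloor$. Then $\epsilon\le2^{-nt}\le\eta$. Since $\sqrt n>10^3$, we have $3\eta<10^{-3t}$ for large $N$. Now \eqref{eq:cor} gives $k\ge10^{-6t}n^t/9\ge4^t/9$.

Finally, the adversary's marginal in a distribution of rank $k$ is $k$-state.
\end{proof}

\section{Results: Stationary Defenses against Multi-Stage Attacks}\label{sec:many}
We turn to the defender and to errors close to $1/2$. The limitation here comes from randomizing tags and traps independently. Suppose that a stationary defense in a plain game sets them at $v$ with probabilities $p_1$ and $p_2$. It arms $v$ with probability $q_v\le p_1p_2$, and its expected cost at $v$ is
\begin{equation}\label{eq:sqrt}
c(v)(p_1+p_2)/2\ \ge\ c(v)\sqrt{q_v}.
\end{equation}
So one stationary defense cannot cheaply spread a small probability over many nodes.

\begin{theorem}\label{thm:many}
For every $\delta>0$ there is $\kappa>0$ such that, for all large $N$, some plain game on $N$ nodes, with cycles and $\Theta(N)$ stages, has the following properties. Its value is at most $\delta$. Every mixture $\sigma$ of at most $\kappa N$ stationary defenses has $\max_WL(\sigma,W)\ge1$.
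\end{theorem}

We first record a standard property of random set systems.

\begin{lemma}\label{lem:sets}
Let $b\ge8$ be even and let $\gamma=1/(eb2^{b-1})$. For all large $n$ there are $M=2^bn$ nonempty sets $S_1,\dots,S_M\subseteq\{1,\dots,n\}$, each of size at most $b$, such that
\begin{enumerate}
\item[(i)] every set that meets all the $S_j$ has more than $n/2$ elements;
\item[(ii)] every set $Y$ with $|Y|\le\gamma n$ contains $S_j$ for at most $2|Y|/b$ indices $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form each $S_j$ from $b$ independent uniform samples. A fixed set of size at most $n/2$ meets all of them with probability at most $(1-2^{-b})^M\le e^{-n}$. So (i) fails with probability at most $(2/e)^n$.

For $1\le y\le\gamma n$, put $r=\lfloor2y/b\rfloor+1$. Property (ii) fails for some set of size $y$ with probability at most
\[
\binom ny\binom Mr\Big(\frac yn\Big)^{br}\le\Big(\frac{en}y\Big)^y\Big(\frac{eM}r\Big(\frac yn\Big)^b\Big)^r.
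\]
Since $r>2y/b$, we have $eM/r\le n/(\gamma y)\le(n/y)^2$. Also $(b-2)r\ge3y/2$. The probability is therefore at most $(en/y)^y(y/n)^{3y/2}\le(e\sqrt\gamma)^y$. These bounds sum to less than $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Choose an integer $s$ and an even $b\ge8$ with $2^{-s}+2s/b\le\delta$, and take the sets of Lemma~\ref{lem:sets}. The graph has an entry node $o$, \emph{relays} $1,\dots,n$, and destinations $d_1,\dots,d_M$, with $D_j=\{d_j\}$. Its arcs are $o\to i$ for all $i$, $i\to d_j$ for $i\in S_j$, and $d_j\to o$ for all $j$. Each relay costs $c_0=2/b$, and each other node costs $M$. We take $n=\lfloor(N-1)/(2^b+1)\rfloor$ and pad with isolated nodes.

A complete attack visits a relay of every $S_j$, so by (i) it visits more than half of the relays. Arming $s$ independent uniform relays therefore gives a loss of at most $sc_0+2^{-s}\le\delta$.

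Now let $\sigma$ be a mixture of $k$ stationary defenses, where
\[
k\le\frac{\gamma c_0^2\,n}{2\Lambda},\qquad\Lambda=\frac{b2^{b+1}}\gamma.
\]
A component with expected cost at least $1$ has loss at least $1$ against every attack. Call the other components \emph{cheap}. By \eqref{eq:sqrt}, a cheap component has at most $\Lambda/c_0^2$ relays with $\sqrt{q_v}>c_0/\Lambda$. Let $Y$ contain these relays for all cheap components, together with the relays that lie in more than $\Lambda$ of the sets $S_j$. Then
\[
|Y|\le k\Lambda/c_0^2+bM/\Lambda\le\gamma n.
\]

Let $J=\{j:S_j\subseteq Y\}$. By (ii), the sets indexed by any $J'\subseteq J$ have a union of size at least $b|J'|/2$. Hall's theorem gives pairwise disjoint sets $S'_j\subseteq S_j$ of size $b/2$ for $j\in J$. In stage $j$, let the adversary go from $o$ to $d_j$ through a uniformly random relay of $S'_j$ if $j\in J$, and through a fixed relay of $S_j\setminus Y$ otherwise.

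Let $\nu_v$ be the expected number of visits to $v$. Then $\nu_v\le c_0$ for $v\in Y$, $\nu_v\le\Lambda$ for the other relays, and $\nu_v\le M$ for the remaining nodes. In a cheap component, the relays outside $Y$ have $\Lambda q_v\le c_0\sqrt{q_v}$. Hence $\nu_vq_v\le c(v)\sqrt{q_v}$ at every node. The detection probability is at most $\sum_v\nu_vq_v$, whether or not the switches are redrawn at each visit. By \eqref{eq:sqrt}, it is at most the expected cost. So every component has loss at least $1$ against this adversary, and therefore so does $\sigma$. The bound on $k$ is at least $\kappa N$ for a constant $\kappa>0$ that depends only on $\delta$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:upper} gives (i) and the upper bounds in (ii) and (iii). Corollary~\ref{cor:two} gives the lower bound in (iii), and the lower bound in (ii) for $\epsilon\le10^{-10}$. For $10^{-10}<\epsilon\le1/2-\delta$, use the game of Theorem~\ref{thm:many}. If it had an $\epsilon$-correlated equilibrium of rank at most $\kappa N$, Lemma~\ref{lem:marg} would give $1\le\delta+2\epsilon\le1-\delta$. Hence $R(N,\epsilon)>\kappa N\ge10^{-20}\kappa N/\epsilon^2$.
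\end{proof}

\section{Conclusions}\label{sec:concl}
We determined the worst-case order of the number of stationary strategies that an approximate equilibrium of the flow tracking game must mix, for errors from inverse polynomial up to any constant below $1/2$. The logarithmic number of rounds in \cite{source} is possible only because its equilibrium is local. An algorithm that averages stationary play and guards against all deviations needs $\Omega(N/\epsilon^2)$ rounds, however much it computes in each round. For small errors, the obstacle already appears with two stages on an acyclic graph, where the adversary must remember its route.

Our lower bound for the defender uses cycles, many stages, and the independence of tags and traps. We leave open how many stationary defenses a near-optimal defender needs when the number of stages is fixed.

\end{document}
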